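\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,fullpage,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\eps}{\epsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tO}{\tilde{O}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\smin}{smin}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\Lap}{Lap}
\DeclareMathOperator{\poly}{poly}

\title{Differentially Private All-Pairs Shortest Path Distances:\\ Optimal Error under Stronger Neighboring Relations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the private release of all distances in an $n$-vertex graph with public topology and private edge weights. For weights that are neighbors in the $\ell_1$ norm, Ghazi, Kumar, Manurangsi and Nelson gave an $(\eps,\delta)$-DP algorithm with additive error $\tO(\sqrt n/\eps)$, and recent work lowered the error to $\tO(n^{1/3}/\eps)$.

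We show that these errors suffice for much stronger privacy guarantees, for which they are optimal. For neighbors in the $\ell_p$ norm and every $p\in[3/2,\infty]$, we give a polynomial-time $(\eps,\delta)$-DP algorithm with error $\tO(n^{1-1/p+o(1)}/\eps)$. Error $\Omega(n^{1-1/p}/\eps)$ is needed even for a single distance. In particular, the exponent $1/3$ extends from $\ell_1$ to $\ell_{3/2}$ and no further. For $p\ge2$ we remove the $o(1)$, so the bound $\tO(\sqrt n/\eps)$ holds for $\ell_2$-neighbors. We also show that the optimal $\eps$-DP error for $p\geq 2$ is $\tilde\Theta(n^{2-2/p}/\eps)$.
\end{abstract}

\section{Introduction}

Differential privacy (DP)~\cite{DMNS06} asks that an algorithm behave almost identically on neighboring inputs. How much it protects depends on which inputs are declared to be neighbors.

In the private \emph{all-pairs shortest path distances (APSD)} problem, introduced by Sealfon~\cite{Sea16}, a connected undirected graph $G=(V,E)$ on $n$ vertices is public and the weights $w\in\R_{\ge0}^E$ are private. An output is \emph{$\alpha$-accurate} if it estimates every distance $\dist_w(u,v)$ to within $\alpha$. Sealfon took $w,w'$ to be neighbors when $\|w-w'\|_1\le1$, and obtained error $\tO(n/\eps)$. Ghazi, Kumar, Manurangsi and Nelson~\cite{GKMN22} improved this to $\tO(\sqrt n/\eps)$ with $(\eps,\delta)$-DP and $\tO(n^{2/3}/\eps)$ with $\eps$-DP. These exponents were recently lowered to $1/3$~\cite{FLZ26,TE26} and $1/2$~\cite{TE26}, respectively. The known lower bound has exponent $1/4$~\cite{BDG24}.

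The $\ell_1$ relation gives little protection to an individual who affects many edges, such as a driver on a long trip. For $p\in[1,\infty]$, call $w,w'$ \emph{$\ell_p$-neighbors} if $\|w-w'\|_p\le1$. The guarantee strengthens as $p$ grows: a unit change on each of $k$ edges amounts to $k^{1/p}$ neighboring steps rather than $k$. Group privacy transfers the bounds above to $\ell_p$-neighbors at the price of a factor $|E|^{1-1/p}$. On dense graphs this gives linear error already at $p=3/2$. A single distance, in contrast, has sensitivity at most $n^{1-1/p}$. This suggests the following question:
\begin{quote}
{\sl When can all distances be released with the error that one distance requires?}
\end{quote}

\subsection{Our Results}

We show that this is possible, up to a subpolynomial factor, for every $p\ge3/2$.\footnote{The notation $\tO$ hides powers of $\log(n/\delta)$, or of $\log n$ for $\eps$-DP, and w.h.p.\ means with probability at least $1-1/n$. All our algorithms use polynomially many operations, given exact real arithmetic and sampling.}

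\begin{theorem}\label{thm:main}
For any $\eps,\delta\in(0,1)$ and $p\in[3/2,\infty]$, there is an $(\eps,\delta)$-DP algorithm for $\ell_p$-neighbors that is $\tO(n^{1-1/p+o(1)}/\eps)$-accurate w.h.p.
\end{theorem}

The factor $n^{o(1)}$ is $\exp(O(\log^{2/3}n\cdot\log\log n))$. For $p\ge2$ it can be removed, and the relation can be enlarged further. Say that $c\in\R_{\ge0}^V$ \emph{dominates} $w-w'$ if $|w_{uv}-w'_{uv}|\le c_u+c_v$ for all $uv\in E$. Call $w,w'$ \emph{vertex $\ell_p$-neighbors} if this holds for some $c$ with $\|c\|_p\le1$. For example, all edges at one vertex may change by $1$. Any $\ell_p$-neighbors are vertex $\ell_p$-neighbors: assign each edge to one endpoint, and let $c_v$ be the largest change on an edge assigned to $v$.

\begin{theorem}\label{thm:vertex}
For any $\eps,\delta\in(0,1)$ and $p\in[2,\infty]$, there is an $(\eps,\delta)$-DP algorithm for vertex $\ell_p$-neighbors that is $\tO(n^{1-1/p}/\eps)$-accurate w.h.p.
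\end{theorem}

We also treat pure DP in this range.

\begin{theorem}\label{thm:pure}
For any $\eps\in(0,1)$ and $p\in[2,\infty]$, there is an $\eps$-DP algorithm for $\ell_p$-neighbors that is $\tO(n^{2-2/p}/\eps)$-accurate w.h.p.
\end{theorem}

Standard arguments show that all three exponents are optimal.

\begin{theorem}\label{thm:lb}
Let $\eps\in(0,1)$ and $p\in[1,\infty]$. Suppose that an $(\eps,\delta)$-DP algorithm for $\ell_p$-neighbors is $\alpha$-accurate with probability $0.9$ on all $n$-vertex inputs. If $\delta\le\eps/10$, then $\alpha=\Omega(n^{1-1/p}/\eps)$. If $\delta=0$, then $\alpha=\Omega(n^{2-2/p}/\eps)$.
\end{theorem}

At $p=2$, Theorem~\ref{thm:vertex} strengthens the $\tO(\sqrt n/\eps)$ theorem of~\cite{GKMN22} to a statement that is tight. At $p=3/2$, Theorem~\ref{thm:main} does the same for the exponent $1/3$ of~\cite{FLZ26,TE26}. The improvement is in the privacy guarantee. We do not lower the error for $p=1$.

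\subsection{Technical Overview}

\paragraph{The case $p\ge2$.}
Sampling terminals at every scale reduces APSD to estimating $t$-hop distances among $h$ terminals, where $ht=\tO(n)$. Suppose that we add Gaussian noise to the lengths of a family of paths. If $c$ dominates the change in the weights, the privacy cost is governed by $\sum_P(\sum_{x\in P}c_x)^2=c^\top Mc$, where $M(x,y)$ counts the paths through both $x$ and $y$. Rerouting through heavily used vertices, as in~\cite{FLZ26,TE26}, leaves each vertex on $\tO(h)$ paths. The row sums of $M$ are then $\tO(ht)$, so $c^\top Mc\le\tO(n)\|c\|_2^2$.

\paragraph{The case $p=3/2$.}
If the entries of $M$ were also small, H\"older's inequality would give roughly $c^\top Mc\le n^{2/3}\|c\|_{3/2}^2$. Large entries come from shared segments, whose lengths we would like to release once and reuse. Each path may contain many such segments, so a segment with $\ell$ edges must be located and measured $t/\ell$ times more precisely than the whole path. Doing this for every path is too expensive.

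We therefore replace distances by a hierarchy of soft minima, whose temperature decreases with the length of the segment. The sensitivity of a soft distance is controlled by a random tree of nested routes. Whenever we use a soft distance, we reveal one short random branch of this tree. The chance of reaching a segment decays exactly as fast as the cost of measuring it grows. Segments along the branch are measured and stored at a small discount. An exchange argument shows that, after a few such discounts, later routes between the same two vertices consist almost entirely of stored segments. This bounds the entries of the relevant matrix at each level.

\paragraph{Pure DP.}
We split a change of weights into its largest coordinates and the rest. Input noise that is never published hides the first part, and output noise hides the second.

\subsection{Related Work}

Sublinear error for $\ell_1$-neighbors was also obtained in~\cite{CNX22,FLL22}. The works closest to ours are those of Fan, Liu and Zou~\cite{FLZ26} and of Tofighi Mohammadi and Ebrahimi~\cite{TE26}. The former obtains error $n^{1/3+o(1)}/\eps$ for single-edge changes, a bound it also credits to independent work of Deng. Its method is to select heavily used edges privately, recurse on their endpoints, and correct the remaining pairs. The latter obtains $\tO(n^{1/3}/\eps)$ for $\ell_1$-neighbors through a two-sided recursion with $O(\log^2h)$ calls. Section~\ref{sec:terminal} uses this strategy and this recursion, with a different selection rule. The soft hierarchy, the randomly stored segments and the analysis for $p>1$ are new to our knowledge.

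Shortcuts that place little load on each edge were studied for public paths in~\cite{ABDGW24}. The $\ell_\infty$ relation has been studied for private spanning trees; see, e.g.,~\cite{HT24}. Hitting long paths with random vertices goes back to~\cite{UY91}.

\section{Background}

We write $\dist$ for $\dist_w$, and $\dist^{\le t}(u,v)$ for the least weight of a $u$--$v$ path with at most $t$ edges ($\infty$ if there is none). Let $x_+=\max\{x,0\}$. We assume that $n$ exceeds a large constant.

Put $\kappa=\lceil C_0\ln(n/\delta)\rceil$, using $\delta=1/2$ in this formula for pure DP. A probability is \emph{negligible} if it is at most $\poly(n,\kappa)e^{-\kappa}$. We take the constant $C_0$ so large that every such polynomial below is at most $e^{\kappa/2}$, and that $e^{-\kappa/2}\le\delta/n$.

An algorithm $\mathcal M$ is \emph{$(\eps,\delta)$-DP} for a neighboring relation if $\Pr[\mathcal M(w)\in O]\le e^\eps\Pr[\mathcal M(w')\in O]+\delta$ for all neighbors $w,w'$ and events $O$. It is \emph{$\eps$-DP} if $\delta=0$. Adding independent $\Lap(\Delta/\eps)$ noise to a vector of $\ell_1$ sensitivity $\Delta$ is $\eps$-DP~\cite{DMNS06}.

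\subsection{Soft Minima and the Exponential Mechanism}

For $\tau>0$ and values $a_1,\dots,a_N\in\R\cup\{\infty\}$, let
\[
\smin_\tau(a)=-\tau\ln\Big(\frac1N\sum_o e^{-a_o/\tau}\Big).
\]
This function is monotone and $1$-Lipschitz in the maximum norm. If some value is finite, a \emph{draw at temperature $\tau$} returns $o$ with probability proportional to $e^{-a_o/\tau}$. This is the exponential mechanism~\cite{MT07}.

\begin{lemma}\label{lem:smin}
(a) $\min a\le\smin_\tau(a)\le\min a+\tau\ln N$.
(b) A draw has $a_o>\min a+\tau(\ln N+\kappa)$ with probability at most $e^{-\kappa}$.
(c) If $a'$ is obtained by changing each finite value by at most $\tau/4$, then $|\smin_\tau(a')-\smin_\tau(a)|\le2\,\E|a'_o-a_o|$, where $o$ is drawn according to $a$.
\end{lemma}
\begin{proof}
Part (a) is immediate, and (b) is a union bound. For (c), the gradient of $\smin_\tau$ is the vector of drawing probabilities. Along the segment from $a$ to $a'$, each probability grows by a factor of at most $e^{1/2}<2$.
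\end{proof}

\subsection{Privacy Accounting}

Fix $w,w'$. The \emph{privacy loss} of a transcript is the logarithm of the ratio of its densities under $w$ and under $w'$. An algorithm is $(\eps,\delta)$-DP if, for all neighbors, the loss exceeds $\eps$ with probability at most $\delta$ under $w$. All probabilities below are under $w$.

An \emph{operation} is either a draw with values $a_o(w)$, or a Gaussian release of a vector $f(w)$ with independent $\mathcal N(0,\tau^2)$ noise. It may be chosen based on the transcript so far. Its \emph{shift} $\phi$ is $(a_o(w')-a_o(w))/\tau$ for a draw with outcome $o$, and $\|f(w')-f(w)\|_2/\tau$ for a release. (In our draws, which values are finite does not depend on the weights.) Its \emph{cost} is the expectation of $\phi^2$ given the preceding transcript. The next lemma is the usual moment bound with adaptive costs; cf.~\cite{BS16,FZ21}.

\begin{lemma}\label{lem:account}
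Let $\lambda\ge1$. If every operation in a sequence always has $|\phi|\le1/\lambda$, then with probability at least $1-e^{-\kappa}$ the privacy loss is at most $2\lambda\cdot(\text{total cost})+\kappa/\lambda$.
\end{lemma}
\begin{proof}
The loss of a draw is $\mathcal L=\phi+\ln\E e^{-\phi}$. Since $e^x\le1+x+x^2$ for $|x|\le1$,
\[
\E e^{\lambda\mathcal L}=\E e^{\lambda\phi}\cdot(\E e^{-\phi})^\lambda\le\exp\big((\lambda^2+\lambda)\E\phi^2\big).
\]
A release has $\E e^{\lambda\mathcal L}=\exp((\lambda^2+\lambda)\phi^2/2)$. Hence $\exp(\lambda\cdot\text{loss}-2\lambda^2\cdot\text{cost})$ is a supermartingale, and Markov's inequality applies.
\end{proof}

\begin{lemma}\label{lem:compare}
Let $\Phi_\sigma,\Psi_\sigma\in[0,B]$ be finite sequences adapted to a filtration $(\mathcal F_\sigma)$, with $\E[\Phi_\sigma\mid\mathcal F_{\sigma-1}]\le\E[\Psi_\sigma\mid\mathcal F_{\sigma-1}]$. Then $\sum\Phi_\sigma\le4\sum\Psi_\sigma+5B\kappa$ with probability at least $1-2e^{-\kappa}$.
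\end{lemma}
\begin{proof}
Let $\Sigma=\sum\E[\Psi_\sigma\mid\mathcal F_{\sigma-1}]$. On $[0,1]$ we have $e^x\le1+2x$ and $e^{-x}\le1-x/2$. So $\exp((\sum\Phi_\sigma-2\Sigma)/B)$ and $\exp((\Sigma/2-\sum\Psi_\sigma)/B)$ both have expectation at most $1$. Apply Markov's inequality to each.
\end{proof}

\begin{lemma}\label{lem:holder}
Let $M$ be symmetric, with entries in $[0,a]$ and row sums at most $b$. Then $c^\top Mc\le a^{1/3}b^{2/3}\|c\|_{3/2}^2$ for all $c\ge0$.
\end{lemma}
\begin{proof}
Write $M_{xy}c_xc_y=(M_{xy}c_x^{3/2})^{1/3}(M_{xy}c_y^{3/2})^{1/3}(M_{xy}c_x^{3/2}c_y^{3/2})^{1/3}$, sum over $x,y$, and apply H\"older's inequality.
\end{proof}

\subsection{Random Terminals}

Order $V$ uniformly at random. For integers $0\le\ell\le\log_2n$, let $S_\ell$ consist of the first $h_\ell=\min\{n,\lceil\kappa n/2^\ell\rceil\}$ vertices, and let $t_\ell=2^{\ell+1}$. Note that $h_\ell t_\ell\le4\kappa n$.

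\begin{lemma}\label{lem:hubs}
Fix $w$ and an integer $\ell_0\ge0$. Except with negligible probability, every pair of vertices has a shortest path that consists of at most two pieces with fewer than $2^{\ell_0}$ edges and $O(\log n)$ other pieces. Each of the other pieces has, for some $\ell\ge\ell_0$, at most $t_\ell$ edges and both endpoints in $S_\ell$.
\end{lemma}
\begin{proof}
Fix a simple shortest path for each pair. A subpath with $2^\ell$ vertices misses $S_\ell$ with probability at most $e^{-\kappa}$, so assume that none does. Consider a path whose number of vertices lies in $[2^{\ell^*},2^{\ell^*+1})$. If $\ell^*<\ell_0$, use one piece. Otherwise, cut it at its first and last vertex in $S_\ell$, for each $\ell_0\le\ell\le\ell^*$. These are fewer than $2^\ell$ edges from the respective ends, and the sets $S_\ell$ are nested. The claim follows.
\end{proof}

\section{Algorithm}

Our main tool refines a coarse table of distances at one scale. We prove it in Sections~\ref{sec:soft}--\ref{sec:privacy} and apply it in Section~\ref{sec:combine}.

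\begin{lemma}\label{lem:refine}
Let $\emptyset\ne S\subseteq V$, and let $h,t,A,R$ and $I\ge0$ be integers with
\[
|S|\le h\le n,\qquad 12\le A\le R\le n,\qquad R^{2I}\le h,\qquad R^I\le t\le2n.
\]
Let $\pi>0$, and let $\bar d\in\R^{V\times V}$ be public. There is a polynomial-time algorithm that outputs $\hat d\in\R^{S\times S}$ with the following guarantees. Each holds except with negligible probability, on any $w$ with $\dist\le\bar d\le\dist+A^2\pi/4$.
\begin{enumerate}
\item[(a)] On $S\times S$, we have $\dist\le\hat d\le\dist^{\le t}+O(\pi\log^2n)$.
\item[(b)] Fix $w'$ and a vector $c$ that dominates $w-w'$. Suppose that either
\[
\text{(i) } I=0\text{ and }\Gamma=(ht)^{1/2}\|c\|_2,\qquad\text{or}\qquad\text{(ii) } h\le R^{2I+2}\text{ and }\Gamma=(ht)^{1/3}\|c\|_{3/2}.
\]
If $\pi\ge(\kappa R)^CA^{CI^2}\Gamma/\eps$, where $C$ is a large absolute constant, then the privacy loss is at most $2\eps/\kappa^3$.
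\end{enumerate}
\end{lemma}

\subsection{Soft Distances and Probes}\label{sec:soft}

Let $L=\lceil t/R^I\rceil$. For $0\le i\le I$, define a toll, a discount, a slack and a temperature by
\[
\pi_i=\pi R^{i-I},\qquad\eta_i=\frac{\pi_i}{(4A)^{I+1}},\qquad s_i=\frac{\eta_i}R,\qquad\tau_i=\frac{s_i}{2AR\kappa}.
\]
Write $\tau=\tau_I$. For $i\geq1$ we have $s_i=\eta_{i-1}\le\pi_{i-1}/48$.

\paragraph{Values.}
The \emph{state} consists of tables $U_0,\dots,U_{I-1}\in[0,\infty]^{V\times V}$, initially all $\infty$. It will be a function of the transcript. Given the state and $w$, we define $F_0,\dots,F_I$ recursively, starting from $F_0=\dist^{\le L}+\pi_0$.

A \emph{level-$i$ link} from $x$ to $y$ is either \emph{live}, with value $F_i(x,y)$, or \emph{stored}, with value $U_i(x,y)$. For $i\ge1$, a \emph{level-$i$ route} $\rho$ from $x$ to $y$ is a chain of $k$ level-$(i-1)$ links leading from $x$ to $y$, where $1\le k\le AR$. Its value is
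\[
\val(\rho)=\pi_i(1+k^2/R^2)+(\text{sum of the values of its links}).
\]
Let $F_i(x,y)$ be the soft minimum, at temperature $\tau_i$, of the values of all these routes. Finally, let
\[
F(u,v)=\smin_\tau\big(F_I(u,v),\bar d(u,v)\big).
\]
There are at most $(2n)^{AR}$ routes from $x$ to $y$, so Lemma~\ref{lem:smin}(a) gives
\begin{equation}\label{eq:soft}
\min_\rho\val(\rho)\le F_i(x,y)\le\min_\rho\val(\rho)+s_i.
\end{equation}
We can compute $F_i$ and draw a route in polynomial time from the first $AR$ powers of the matrix with entries $e^{-F_{i-1}(x,y)/\tau_i}+e^{-U_{i-1}(x,y)/\tau_i}$.

\paragraph{Trees.}
A live link $Q$ of level $i$ and finite value has a random \emph{tree} $T_Q$. If $i=0$, then $Q$ is a leaf. Otherwise, draw a level-$i$ route between its endpoints at temperature $\tau_i$. The live links of this route, in order, are the children of $Q$, and their trees are drawn independently. To draw a \emph{top tree} $T_{uv}$, first draw between $F_I(u,v)$ and $\bar d(u,v)$ at temperature $\tau$. In the first case, $T_{uv}$ is a tree of the live level-$I$ link from $u$ to $v$. In the second case it is empty.

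\paragraph{Probes.}
A \emph{probe} of $(u,v)$ reveals part of a fresh top tree. It reveals the first draw and, if the tree is nonempty, \emph{visits} its root. A visit to a leaf does nothing. A visit to a node of level $i\ge1$ works as follows:
\begin{enumerate}
\item Reveal the route of the node.
\item For each child, with endpoints $x,y$, release $z=F_{i-1}(x,y)+\mathcal N(0,\tau_i^2)$. Schedule the update $U_{i-1}(x,y)\gets\min\{U_{i-1}(x,y),(z-\eta_{i-1})_+\}$.
\item Using public randomness, choose at most one child, each with probability exactly $R^{-2}$, and visit it. This is possible because $AR\le R^2$.
\end{enumerate}
The algorithm proceeds in \emph{steps}, and scheduled updates are applied only at the end of a step. The unrevealed parts of the trees are used only in the analysis. Given a top tree, each of its level-$i$ nodes is visited with probability
\begin{equation}\label{eq:visit}
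R^{-2(I-i)}=\tau_i^2/\tau^2.
\end{equation}

\subsection{Terminal Algorithm}\label{sec:terminal}

The algorithm of Lemma~\ref{lem:refine} is $\textsc{Table}(S,S,1,1)$. All recursive calls share one state. A call $\textsc{Table}(X,Y,a,b)$ has $|X|\le2h2^{-a}$ and $|Y|\le2h2^{-b}$, and it returns estimates on $X\times Y$. Let $q=\lfloor2h2^{-a-b}\rfloor$. Let $\nu$ be the number of calls in its recursion tree, including itself; this depends only on $a,b,h$.
\begin{enumerate}
\item Set $H=\emptyset$, and perform the following \emph{selection step} $q$ times.
\begin{enumerate}
\item For $j=(u,v)\in X\times Y$, let $F(u,H,v)$ be the soft minimum of $F(u,y)+F(y,v)$ over $y\in H$ at temperature $\tau$, or $\infty$ if $H=\emptyset$. For $x\in V$, let
\[
f_j(x)=\big(F(u,x)+F(x,v)-F(u,v)-6\pi\big)_++\big(13\pi+F(u,v)-F(u,H,v)\big)_+.
\]
\item Draw $(x,j_1,\dots,j_\kappa)\in V\times(X\times Y)^\kappa$ at temperature $\tau$, with values $\sum_rf_{j_r}(x)$. Equivalently, choose $x$ with probability proportional to $Z(x)^\kappa$, where $Z(x)=\sum_je^{-f_j(x)/\tau}$, and then draw the $j_r$ independently.
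\item For each $j_r=(u,v)$, probe $(u,v)$, $(u,x)$ and $(x,v)$. If $H\ne\emptyset$, also draw $y\in H$ at temperature $\tau$ with values $F(u,y)+F(y,v)$, and probe $(u,y)$ and $(y,v)$.
\item Add $x$ to $H$.
\end{enumerate}
\item If $q\ge1$, compute $\hat d_1=\textsc{Table}(X,H,a,a+b)$ and $\hat d_2=\textsc{Table}(H,Y,a+b,b)$, and let $d_H(u,v)=\min_{y\in H}(\hat d_1(u,y)+\hat d_2(y,v))$. If $q=0$, let $d_H=\infty$.
\item For each $(u,v)\in X\times Y$, perform a \emph{test step}. Draw between $F(u,v)$ and $d_H(u,v)-(19\nu-1)\pi$ at temperature $\tau$. In the first case, release the estimate $F(u,v)+\pi+\mathcal N(0,\tau^2)$ and probe $(u,v)$. In the second case, use the estimate $d_H(u,v)$.
\end{enumerate}

The label $(a,b)$ of a call determines the label of its parent, by subtracting the smaller entry from the larger. So all labels are distinct. Their entries are at most $\log_2(2h)$, and hence there are at most $\log_2^2(2h)$ calls (cf.~\cite[Lemma 3.1]{TE26}). Each step makes at most $5\kappa$ probes.

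Call a draw at temperature $\tau_i$ \emph{typical} if its value is within $s_i$ of the minimum. For the draws in Step 1(b), we instead require $Z(x)\ge e^{-2}\max Z$. A tree is typical if all its draws are. A run is \emph{good} if all draws, revealed or not, are typical, and every $\mathcal N(0,\tau_i^2)$ variable has magnitude at most $s_i/2$. Each requirement fails with probability at most $e^{-\kappa}$, by Lemma~\ref{lem:smin}(b), the bound $ne^{-2\kappa}\le e^{-\kappa}$, and the Gaussian tail bound. A tree has $O((AR)^I)=O(n)$ nodes. So a run is good except with negligible probability.

Let $D_i$ and $D$ be the functions $F_i$ and $F$ in the initial state. Put $B_i=(4A)^i\eta_i$, so that $B_i\le\pi_i$ and $B_i=4AR\,B_{i-1}$.

\begin{lemma}\label{lem:values}
No value increases over time. Throughout a good run:
\begin{enumerate}
\item[(a)] $F_i\ge\dist+\pi_i$, $U_i\ge\dist$, and $F\ge\dist$;
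\item[(b)] $F_i\ge D_i-B_i$, $U_i\ge D_i-3B_i$, and $D-\pi\le F\le D$;
\item[(c)] $D\le\dist^{\le t}+4(I+1)\pi$.
\end{enumerate}
\end{lemma}
\begin{proof}
Stored values only decrease, and $\smin$ is monotone. For (a) and (b), use induction on time and then on $i$. A number $z-\eta_i$ offered to $U_i(x,y)$ is at least $F_i(x,y)-\frac32\eta_i$ at the time of release. This gives both bounds on $U_i$. The bound on $F_i$ in (a) follows from the triangle inequality. For (b), $F_0$ is constant. If $i\ge1$, every route has value at least the initial value of its all-live version minus $3AR\,B_{i-1}=\frac34B_i$. By \eqref{eq:soft}, $F_i\ge D_i-s_i-\frac34B_i\ge D_i-B_i$. The bounds on $F$ follow.

For (c), split a path with at most $LR^i$ edges into at most $R$ paths with at most $LR^{i-1}$ edges. The resulting route has toll at most $2\pi_i$. By \eqref{eq:soft} and induction, $D_i\le\dist^{\le LR^i}+3(i+1)\pi_i$. Finally, $D\le D_I+s_I$.
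\end{proof}

For $j=(u,v)$, define the \emph{gaps} $g_j(x)=D(u,x)+D(x,v)-D(u,v)$ and $g_j(H)=\min_{y\in H}g_j(y)$, with $g_j(\emptyset)=\infty$.

\begin{lemma}\label{lem:accuracy}
In a good run, every call returns estimates between $\dist$ and $D+19\nu\pi$. Moreover, a test step probes a pair $j$ only if $g_j(H)\ge15\pi$.
\end{lemma}
\begin{proof}
By induction, $\dist(u,v)\le d_H(u,v)\le D(u,v)+g_j(H)+19(\nu-1)\pi$. If $g_j(H)<15\pi$, then the second value in the test is less than $D(u,v)-3\pi\le F(u,v)-2\pi$, so a typical draw selects it. Whenever the second value is selected, it is at most $F(u,v)+\pi$, which gives $d_H(u,v)\le D(u,v)+19\nu\pi$. When the first is selected, the estimate lies between $F(u,v)$ and $F(u,v)+2\pi$.
\end{proof}

Lemmas~\ref{lem:values}(c) and~\ref{lem:accuracy} prove Lemma~\ref{lem:refine}(a).

\subsection{Structure of the Trees}\label{sec:structure}

For the analysis, attach to each leaf with endpoints $x,y$ a simple $x$--$y$ path $P$ that has at most $L$ edges and satisfies
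\begin{equation}\label{eq:leaf}
w(P)\le\dist^{\le L}(x,y)+\pi_0.
\end{equation}
We choose these paths in Section~\ref{sec:privacy}. A vertex \emph{occurs} in a tree once for each leaf whose path contains it. The first lemma holds in every state, whether or not the run is good.

\begin{lemma}\label{lem:cut}
Let $T$ be a typical tree of a level-$i$ link from $x$ to $y$, and let $z$ occur in $T$. Then
(a) $F_i(x,z)+F_i(z,y)\le F_i(x,y)+2\pi_i$, and
(b) $z$ occurs at most $4^i$ times in $T$.
\end{lemma}
\begin{proof}
(a) For $i=0$, split the leaf path at $z$ and use \eqref{eq:leaf}. For $i\ge1$, let the route $\rho$ at the root have $k$ links, with $z$ occurring below the $r$th. \emph{Cut} this link at $z$, that is, replace it by two live links that meet at $z$. By induction, this adds at most $2\pi_{i-1}$ to the link values. We obtain a route from $x$ to $z$ with $r$ links and a route from $z$ to $y$ with $k-r+1$ links. Since $r^2+(k-r+1)^2\le k^2+1$, their values sum to at most $\val(\rho)+2\pi_{i-1}+\pi_i(1+R^{-2})$. By \eqref{eq:soft} and typicality,
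\[
F_i(x,z)+F_i(z,y)-F_i(x,y)\le3s_i+2\pi_{i-1}+\pi_i(1+R^{-2})\le2\pi_i.
\]

(b) Leaf paths are simple, so let $i\ge1$. Suppose that $z$ occurs below two children of the root, with $r$ children strictly between them. Cut both at $z$, and delete all links between the two cuts. The cuts add at most $4\pi_{i-1}$. The deleted links have nonnegative values, and $r+2$ of them are live, each with value at least $\pi_{i-1}$. The new route has no more links than the old one. Typicality gives $(r-2)\pi_{i-1}\le s_i<\pi_{i-1}$, so $r\le2$. Thus $z$ occurs below at most four children, and (b) follows by induction.
\end{proof}

We next bound how often a single vertex is used.

\begin{lemma}\label{lem:load}
In a good run, each vertex occurs in $O(\kappa h\log^2n)$ top trees.
\end{lemma}
\begin{proof}
Fix a call. Its selection steps make at most $5\kappa q=O(\kappa h)$ probes, so it remains to consider its test steps. Say that $j$ is \emph{exposed at $x$} if $g_j(x)\le5\pi$ and $g_j(H)\ge15\pi$.

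Suppose that $x$ occurs in the top tree of the test step for $j=(u,v)$. By Lemma~\ref{lem:cut}(a) and typicality of the first draw of that tree,
\[
F(u,x)+F(x,v)\le F_I(u,v)+2\pi+2s_I\le F(u,v)+3\pi.
\]
Lemma~\ref{lem:values}(b) then gives $g_j(x)\le5\pi$. By Lemma~\ref{lem:accuracy}, $j$ is exposed at $x$ for the final set $H$. It therefore suffices to show that fewer than $24h$ pairs are exposed at any one vertex for this set.

Suppose instead that $24h$ pairs are exposed at $x^*$. Since $H$ only grows, they were exposed at every selection step. At any such step, Lemma~\ref{lem:values}(b) gives
\begin{gather*}
g_j(x)-2\pi\le F(u,x)+F(x,v)-F(u,v)\le g_j(x)+\pi,\\
g_j(H)-2\pi\le F(u,H,v)-F(u,v)\le g_j(H)+2\pi.
\end{gather*}
So the exposed pairs have $f_j(x^*)=0$, and the selected vertex $x$ has $Z(x)\ge24h/e^2\ge2h+1$. Pairs with $f_j(x)>\pi$ contribute at most $n^2e^{-\pi/\tau}\le1$ to $Z(x)$. Hence at least $2h$ pairs have $f_j(x)\le\pi$. These satisfy $g_j(H)\ge10\pi$ before $x$ is added, and $g_j(H)\le g_j(x)\le9\pi$ afterwards.

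The sets of pairs obtained from different steps are thus disjoint from one another and from the pairs exposed at $x^*$. This gives $|X||Y|\ge2h(q+1)>4h^22^{-a-b}$, a contradiction.
\end{proof}

Our exchange argument will insert links into a route. The quadratic toll ensures that there is room to do so.

\begin{lemma}\label{lem:arity}
In a good run, every route in a top tree has at most $AR/2$ links.
\end{lemma}
\begin{proof}
Let the route $\rho$ at the root of $T_{uv}$ have $k$ links. By Lemma~\ref{lem:values}(a) and typicality,
\[
\dist(u,v)+\pi(1+k^2/R^2)\le\val(\rho)\le\bar d(u,v)+2s_I\le\dist(u,v)+A^2\pi/4+\pi.
\]
So $k\le AR/2$.

Now let a level-$i$ node have $k\le AR/2$ links, and let the route of one of its children have $k'\ge2$ links. Split the latter into routes with $k_1=\lfloor k'/2\rfloor$ and $k_2=\lceil k'/2\rceil$ links, and replace the child by the two corresponding live links. By \eqref{eq:soft} and typicality, the link values of the parent increase by at most $3s_{i-1}+\pi_{i-1}(1-2k_1k_2/R^2)$. Its toll increases by $\pi_i(2k+1)/R^2\le(A+1)\pi_{i-1}$. The total change is at least $-s_i$, as the route of the parent is typical. Hence $2k_1k_2/R^2\le A+3$, and
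\[
k'^2\le4k_1k_2+1\le(2A+7)R^2\le A^2R^2/4.\qedhere
\]
\end{proof}

Let $K=2(2A+7)(4A)^{I+1}$. A node with children $Q_1,Q_2,\dots$ \emph{separates} $(x,y)$ if $x$ occurs below $Q_r$ and $y$ occurs below $Q_{r'}$ for some $r'>r+K$. The following lemma is the reason for storing segments.

\begin{lemma}\label{lem:pairs}
Fix $x,y\in V$ and $i\ge1$. In a good run, at most $AR^2$ steps visit a level-$i$ node that separates $(x,y)$.
\end{lemma}
\begin{proof}
For $1\le m\le AR$, let $W_m$ be the least total value of a chain of exactly $m$ level-$(i-1)$ links from $x$ to $y$, in the current state. By Lemma~\ref{lem:values}, $W_m$ never increases. Moreover, it is either always infinite or decreases by at most $3AR\,B_{i-1}\le R\pi_{i-1}$ over the whole run. So it suffices to show that each step in the statement decreases some finite $W_m$ by at least $\pi_{i-1}$.

Take the route of the separating node, which has $k\le AR/2$ links by Lemma~\ref{lem:arity}. Cut the two children at $x$ and at $y$. The result is a route with $k+2\le AR$ links. By Lemma~\ref{lem:cut}(a), its value exceeds the minimum by at most
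\[
s_i+4\pi_{i-1}+\pi_i(4k+4)/R^2\le(2A+6)\pi_{i-1}.
\]
Let its portion between the two cuts have $m$ links. Replacing this portion by any chain of $m$ links from $x$ to $y$ leaves the toll unchanged. The portion therefore has value at most $W_m+(2A+6)\pi_{i-1}$.

The portion contains at least $K$ uncut children of the visited node. After the step, each of them has a stored value at least $\eta_{i-1}-s_i/2=\eta_{i-1}/2$ below its former live value. Switch these links to their stored versions. No other value has increased, so the portion becomes cheaper by at least $K\eta_{i-1}/2=(2A+7)\pi_{i-1}$. Thus $W_m$ drops by at least $\pi_{i-1}$.
\end{proof}

\subsection{Privacy Analysis}\label{sec:privacy}

We now prove Lemma~\ref{lem:refine}(b). Write $x\lesssim y$ if $x\le(\kappa R)^{O(1)}A^{O(I^2)}y$, with absolute constants that do not depend on $C$. For example, $K^I\lesssim1$ and $\pi\lesssim\tau$. Put
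\[
\theta=\Gamma/\tau,\qquad\lambda=\kappa^4/\eps.
\]
If $C$ is large enough, the hypothesis on $\pi$ ensures that each quantity shown below to be $\lesssim\theta$ is at most $1/(4\lambda)$.

For a path or a tree $T$, let $c(T)$ be the sum of $c_x$ over its vertex occurrences. A tree of level $i$ has at most $(L+1)(AR)^i\le3A^ItR^{i-I}$ occurrences. If no vertex occurs more than $4^I$ times in it, then
\begin{equation}\label{eq:size}
c(T)\lesssim\Gamma R^{i-I}=\theta\tau_i.
\end{equation}
In case (i), this is the Cauchy--Schwarz inequality. In case (ii), H\"older's inequality gives $c(T)\lesssim(tR^{i-I})^{1/3}\|c\|_{3/2}$, and $(tR^{i-I})^{1/3}=(tR^{2(I-i)})^{1/3}R^{i-I}\le(ht)^{1/3}R^{i-I}$.

For each leaf, consider a shortest simple path with at most $L$ edges under $w$, and another under $w'$. Attach whichever has the larger value of $c$, and call it $P$. The weight of either path differs by at most $2c(P)$ between $w$ and $w'$. So $\dist^{\le L}$ changes by at most $2c(P)$, and $w(P)\le\dist^{\le L}+4c(P)$. By \eqref{eq:size}, $4c(P)\le\tau_0\le\pi_0$, which verifies \eqref{eq:leaf}.

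By Lemma~\ref{lem:cut}(b), the bound \eqref{eq:size} now holds for all typical trees. The other trees have negligible probability and satisfy $c(T)\le\poly(n)\theta\tau_i$. Hence, in every state, a live level-$i$ link $Q$ of finite value satisfies
\begin{equation}\label{eq:mean}
\E\,c(T_Q)\lesssim\theta\tau_i.
\end{equation}
Let $\Delta$ denote the change in a value when $w$ is replaced by $w'$ and the state is held fixed.

\begin{lemma}\label{lem:sens}
In every state, a live level-$i$ link $Q$ of finite value from $x$ to $y$ has $|\Delta F_i(x,y)|\le2^{i+1}\E\,c(T_Q)$. Moreover,
\[
|\Delta F(u,v)|\le2^{I+2}\,\E\,c(T_{uv}),\qquad|\Delta F(u,H,v)|\le2^{I+3}\,\E[c(T_{uy})+c(T_{yv})],
\]
where $H\neq\emptyset$ and $y$ is drawn as in Step 1(c).
\end{lemma}
\begin{proof}
The case $i=0$ was shown above. Tolls and stored values do not change. So, by induction and \eqref{eq:mean}, every level-$i$ route of finite value has $|\Delta\val|/\tau_i\lesssim\theta$, and this ratio is at most $1/4$. Lemma~\ref{lem:smin}(c) gives $|\Delta F_i|\le2\,\E|\Delta\val|\le2\cdot2^i\,\E\,c(T_Q)$. The same argument applies to the two remaining soft minima.
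\end{proof}

For a node $Q$ of level $i$, write $\tau_Q=\tau_i$. If $Q$ is a leaf, let $\psi(Q)=c(T_Q)^2$. Otherwise, if its children are $Q_1,Q_2,\dots$, let
\[
\psi(Q)=\sum_{|r-r'|>K}c(T_{Q_r})\,c(T_{Q_{r'}}),
\]
where the sum is over ordered pairs.

\begin{lemma}\label{lem:cost}
Every operation always has $|\phi|\lesssim\theta$. Except with negligible probability,
\[
\text{total cost}\ \lesssim\ \theta^2+\sum_{Q\text{ visited}}\psi(Q)/\tau_Q^2.
\]
\end{lemma}
\begin{proof}
Fix a step, and condition on everything before it, including the unrevealed parts of earlier trees. Regard the releases of one visit as a single operation. Associate with each operation a list $\mathcal Q$ of visited nodes, as follows.
\begin{itemize}
\item For the draw in Step 1(b), and for the draw and the release of a test, take the roots of all nonempty top trees of the step.
\item For a draw of $y$ in Step 1(c), take the roots, if any, of the two top trees that it leads to.
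\item For the first draw of a probe, take the root of its tree, if any.
\item For the route and the releases of a visit to $Q$, take $Q$.
\end{itemize}
In each case, Lemma~\ref{lem:sens} gives
\[
|\phi|\le2^{I+3}\,\E\Big[\sum_{Q\in\mathcal Q}c(T_Q)/\tau_Q\ \Big|\ \text{the transcript through this operation}\Big].
\]
Here we use that $x\mapsto x_+$ is $1$-Lipschitz, that the public values $\bar d$ and $d_H$ do not change, and that the state is fixed during the step. Each list has at most $5\kappa$ nodes, so \eqref{eq:mean} yields $|\phi|\lesssim\theta$. A step has $O(\kappa(I+1))$ operations, so its cost $\Phi$ always satisfies $\Phi\lesssim\theta^2$.

Each node belongs to $O(1)$ lists. By the Jensen and Cauchy--Schwarz inequalities, and then by \eqref{eq:visit},
\[
\E\Phi\lesssim\E\sum_{Q\text{ visited}}\frac{c(T_Q)^2}{\tau_Q^2}=\frac1{\tau^2}\,\E\sum_T\sum_{Q\in T}c(T_Q)^2\le\frac{I+1}{\tau^2}\,\E\sum_Tc(T)^2,
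\]
where $T$ ranges over the top trees of the step. For a node that is not a leaf, expanding the square gives
\[
c(T_Q)^2\le\psi(Q)+(2K+1)\sum_rc(T_{Q_r})^2.
\]
Thus $c(T)^2\le(2K+1)^I\sum_{Q\in T}\psi(Q)$. A second use of \eqref{eq:visit} yields
\[
\E\Phi\lesssim\E\sum_{Q\text{ visited}}\psi(Q)/\tau_Q^2.
\]

Let $\Psi$ be the last sum restricted to nodes whose trees are typical, plus $e^{-\kappa/2}\theta^2$. We always have $\psi(Q)\le c(T_Q)^2\le\poly(n)\theta^2\tau_Q^2$, so the added term covers the expectation of the omitted terms. Hence $\E\Phi\lesssim\E\Psi$. Also, $\Psi\lesssim\theta^2$ always, by \eqref{eq:size}. Apply Lemma~\ref{lem:compare} to $\Phi$ and the appropriate multiple of $\Psi$, over the at most $e^{\kappa/2}$ steps.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:refine}(b)]
We show that $\sum_{Q\text{ visited}}\psi(Q)/\tau_Q^2\lesssim\theta^2$ except with negligible probability. By Lemma~\ref{lem:cost}, the total cost is then at most $1/\lambda^2$. Lemma~\ref{lem:account} bounds the privacy loss by $(2+\kappa)/\lambda\le2\eps/\kappa^3$, as required.

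In case (i), every nonempty top tree is a leaf whose path $P$ has at most $t+1$ vertices. In a good run, Lemma~\ref{lem:load} gives
\[
\sum_Pc(P)^2\le(t+1)\sum_P\sum_{x\in P}c_x^2\lesssim ht\|c\|_2^2=\theta^2\tau^2.
\]

In case (ii), fix a level $i$ and a vertex $x$. For each step, let $\Phi$ count the visited level-$i$ nodes that lie in typical top trees and below which $x$ occurs. Let $\Psi$ be $4^IR^{-2(I-i)}$ times the number of top trees of the step in which $x$ occurs. Both are at most $5\kappa4^I$. By \eqref{eq:visit} and Lemma~\ref{lem:cut}(b), we have $\E\Phi\le\E\Psi$ given the past. We apply Lemmas~\ref{lem:compare} and~\ref{lem:load}. Except with negligible probability, the run is good and, for all $i$ and $x$,
\begin{equation}\label{eq:levelload}
\#\{\text{visited level-$i$ nodes below which $x$ occurs}\}\lesssim hR^{-2(I-i)}+1\lesssim hR^{-2(I-i)}.
\end{equation}
The last inequality uses $R^{2I}\le h$. Assume these events from now on.

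Expand the sum of $\psi(Q)$ over the visited level-$i$ nodes as $c^\top M_ic$. The matrix $M_i$ is symmetric and nonnegative. A node contributes to $M_i(x,y)$ at most the product of the numbers of occurrences of $x$ and $y$ below it. Each of these numbers is at most $4^I$, and the node has $\lesssim tR^{i-I}$ occurrences in total. By \eqref{eq:levelload}, the row sums of $M_i$ are therefore $\lesssim htR^{-3(I-i)}$.

The entries of $M_i$ are $\lesssim1$. For $i=0$, this follows from \eqref{eq:levelload} and $h\le R^{2I+2}$. For $i\ge1$, only nodes that separate $(x,y)$ or $(y,x)$ contribute to $M_i(x,y)$. Each step visits at most $5\kappa$ nodes of level $i$, so Lemma~\ref{lem:pairs} gives $M_i(x,y)\le2AR^2\cdot5\kappa\cdot16^I$.

Lemma~\ref{lem:holder} now yields
\[
c^\top M_ic\lesssim(ht)^{2/3}R^{-2(I-i)}\|c\|_{3/2}^2=\theta^2\tau_i^2.
\]
Dividing by $\tau_i^2$ and summing over $i$ completes the proof.
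\end{proof}

\subsection{Combining the Scales}\label{sec:combine}

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:vertex}]
For $p\ge2$ we prove Theorem~\ref{thm:vertex}, which implies Theorem~\ref{thm:main} in that range. For all $p$, the difference of two neighbors is dominated by some $c$ with $\|c\|_p\le1$. Let $A=\lceil\ln n\rceil^2$, and sample the public sets $S_\ell$ of Lemma~\ref{lem:hubs}. We use Lemma~\ref{lem:refine} with $(S,h,t)=(S_\ell,h_\ell,t_\ell)$ for all $\ell\ge\ell_0$, with the following parameters.
\begin{itemize}
\item If $p\ge2$, take $\ell_0=0$, $R=A$ and $I=0$. This is case (i), and $\|c\|_2\le n^{1/2-1/p}$.
\item If $3/2\le p<2$, take the least $\ell_0$ with $2^{\ell_0}\ge(\kappa n)^{1/3}$. Take $R=\lceil\exp(\ln^{2/3}n)\rceil$, and let $I$ be the largest integer with $R^{2I}\le h_\ell$. Then $R^I\le\sqrt{h_\ell}\le t_\ell$ and $I\le\ln^{1/3}n$. This is case (ii), and $\|c\|_{3/2}\le n^{2/3-1/p}$.
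\end{itemize}
Since $h_\ell t_\ell\le4\kappa n$, both cases have $\Gamma\le\kappa n^{1-1/p}$. Let $\Xi\geq1$ be the largest value of $(\kappa R)^CA^{CI^2}$ over the scales used (or $1$ if there are none), and put $\pi^*=\Xi\kappa^6n^{1-1/p}/\eps$. The algorithm is as follows.
\begin{enumerate}
\item Add $\Lap(2n^2/\eps)$ noise and the offset $2\kappa n^2/\eps$ to each weight, and truncate at zero. Let $\bar d$ be the resulting distances, and let $\beta=4\kappa n^3/\eps$.
\item If $p<2$, also release $\tilde w_e=(w_e+\kappa\lambda+\mathcal N(0,\lambda^2))_+$ for each edge, where $\lambda=\kappa^4/\eps$.
\item While $\pi:=4\beta/A^2$ is at least $\pi^*$, perform the following round. Run Lemma~\ref{lem:refine} at each scale $\ell\ge\ell_0$, each time from a fresh state. Form the graph with an edge of weight $\hat d(u,v)_+$ for every estimate, together with the edges weighted by $\tilde w$ if $p<2$. Replace $\bar d$ by the distances in this graph, and halve $\beta$.
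\item Output $\bar d$.
\end{enumerate}
There are $O(\log n)$ rounds, since $\pi^*\ge\kappa/\eps$.

We claim that, except with negligible probability, $\dist\le\bar d\le\dist+\beta$ after Step 1 and after every round. After Step 1, this is the Laplace tail bound. If it holds before a round, then the hypothesis of Lemma~\ref{lem:refine} is met. No edge of the new graph is shorter than the true distance between its endpoints, which gives the lower bound. For the upper bound, use the decomposition of Lemma~\ref{lem:hubs}. Each piece between terminals adds $O(\pi\log^2n)$. The two short pieces are empty if $p\ge2$. Otherwise, each adds at most $2^{\ell_0}\cdot2\kappa\lambda=O(\pi^*)$. The total is $O(\pi\log^3n)\le A^2\pi/8=\beta/2$, which proves the claim.

The final error is at most $A^2\pi^*/4$. For $p\ge2$ we have $\Xi=\kappa^{O(1)}$, and for $p<2$ we have $\Xi\le\kappa^{O(1)}\exp(O(\log^{2/3}n\cdot\log\log n))$. These give the stated errors.

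For privacy, fix neighbors $w,w'$. Since $\|w-w'\|_1\le n^2$, Step 1 has loss at most $\eps/2$. If $p<2$, then $\|w-w'\|_2\le1$, and Lemma~\ref{lem:account} bounds the loss of Step 2 by $2\eps/\kappa^3$. By the claim and Lemma~\ref{lem:refine}(b), the same bound holds for each of the $O(\log^2n)$ runs in Step 3. All these bounds hold together except with negligible probability under $w$. So the total loss exceeds $\eps$ with probability at most $\delta$.
\end{proof}

\section{Lower Bound}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
For the first bound, let $G$ be a path and let $r=\lfloor1/\eps\rfloor$. Let $w=0$, and let $w'$ equal $r(n-1)^{-1/p}$ on every edge. These inputs are joined by $r$ neighboring steps. The distance between the two ends is $0$ under $w$ and $z=r(n-1)^{1-1/p}$ under $w'$. If $\alpha<z/2$, then its estimate is below $z/2$ with probability at least $0.9$ under $w$, and at most $0.1$ under $w'$. Group privacy gives $0.9\le e^{r\eps}(0.1+r\delta)\le0.2e$, which is false.

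For the second bound, we may assume $\alpha>0$. Let $G$ be complete, with $m=\binom n2$ edges, and consider the $2^m$ inputs in $\{3\alpha,6\alpha\}^E$. Every edge is a shortest path, so no output is $\alpha$-accurate for two of these inputs. Any two of them are joined by $r=\lceil3\alpha m^{1/p}\rceil$ neighboring steps. By group privacy, $2^m\cdot0.9e^{-r\eps}\le1$. Hence $\alpha=\Omega(m^{1-1/p}/\eps)$.
\end{proof}

\section{Algorithm with Pure DP}

\begin{lemma}\label{lem:pure}
For any $p\in[1,\infty]$, any $t$, and any $k\le n^2$ pairs of vertices, there is an $\eps$-DP algorithm for $\ell_p$-neighbors that estimates $\dist^{\le t}$ on these pairs. Its error is $O(\kappa tk^{1-1/p}/\eps)$, except with negligible probability.
\end{lemma}
\begin{proof}
Infinite values are determined by $G$, so we may ignore them. Let $b=2k^{1-1/p}/\eps$. Form $\tilde w_e=(w_e+\Lap(b))_+$ without publishing it, and output $\dist_{\tilde w}^{\le t}(u,v)+\Lap(tb)$ for each pair. The error bound follows from the Laplace tail bound.

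For neighbors $w,w'$, write $w'-w=y+z$, where $y$ keeps the $k$ coordinates of largest magnitude (all of them if $|E|\le k$). Then $\|y\|_1\le k^{1-1/p}$ and $\|z\|_\infty\le k^{-1/p}$. The input noise makes the outputs on $w$ and on $w+y$ $(\eps/2)$-indistinguishable. For each fixed value of the input noise, passing from $w+y$ to $w'$ changes the $k$ distances by at most $kt\|z\|_\infty\le tk^{1-1/p}$ in total. So the output noise makes these two inputs $(\eps/2)$-indistinguishable as well.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pure}]
For each $\ell$, apply Lemma~\ref{lem:pure} to $S_\ell\times S_\ell$ with $t=t_\ell$, dividing $\eps$ equally among the $O(\log n)$ scales. Since $p\ge2$,
\[
t_\ell h_\ell^{2-2/p}\le(t_\ell h_\ell)^{2-2/p}\le(4\kappa n)^{2-2/p}.
\]
Add the error bound to each estimate, truncate at zero, and output the distances in the graph whose edges are these estimates. Except with negligible probability, no output is an underestimate. By Lemma~\ref{lem:hubs} with $\ell_0=0$, each exceeds the true distance by $\tO(n^{2-2/p}/\eps)$.
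\end{proof}

\section{Discussion and Open Questions}

We have determined the optimal exponent of the APSD error for $\ell_p$-neighbors when $p\ge3/2$ under $(\eps,\delta)$-DP, and when $p\ge2$ under $\eps$-DP. For $p\ge2$ and constant $\eps$, the pure error is essentially the square of the approximate one.

For $1\le p<3/2$, our algorithm gives exponent $1/3$, while Theorem~\ref{thm:lb} and~\cite{BDG24} give the lower bound $\max\{1/4,1-1/p\}$. In particular, releasing all distances is polynomially harder than releasing one when $p<4/3$. The value of $p$ at which this gap disappears therefore lies in $[4/3,3/2]$, and we leave its determination open. It would also be interesting to remove the factor $n^{o(1)}$ from Theorem~\ref{thm:main}, and to find the optimal $\eps$-DP error for $p<2$.

\end{document}
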